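# A Short Proof of Global Consistency for Adaptive Candidate Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Candidate Thompson Sampling (ACTS) chooses each query from candidate points in a cone determined by a sampled gradient. Fan and Pleiss (2026) showed that this restriction does not trap the search: almost surely, ACTS queries a point within $\epsilon$ of the global maximizer. Their proof uses four lemmas to control the joint posterior of the gradient and the function values. We prove the theorem from one lower bound on the posterior density of the gradient, which follows directly from Bayes' rule. The argument needs no concentration inequality, reproducing kernel Hilbert space, or matrix estimate. It also yields a stronger conclusion: in every round, every point of the candidate grid is queried with probability at least a fixed positive constant.

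## 1 INTRODUCTION

Bayesian optimization often selects queries by Thompson sampling (Thompson, 1933), maximizing a random draw from a Gaussian process (GP) posterior over finitely many candidates. In high dimensions, the placement of these candidates matters a great deal. The ACTS method of Fan and Pleiss (2026) first draws the gradient at the best known point, and then places all candidates in the orthant into which that gradient points.

A method steered by gradients might never reach a distant optimum. The main theorem of Fan and Pleiss rules this out. Their proof, the only earlier one we know of, shows that an unobserved point always has a chance of both lying in the sampled orthant and having the largest sampled value. Most of the work goes into controlling the sampled values uniformly over data sets.

Two observations remove this work. First, the theorem assumes independent candidate draws from a finite grid. With positive probability they all land on the target point, and the sampled values are then irrelevant. Second, the posterior density of the gradient is a ratio of two averages of *prior* densities, and prior densities do not change as data accumulate. The complete proof is in Appendix A. Appendices B and C examine the assumptions and are not needed for it.

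## 2 BACKGROUND

Let $F$ be an objective on $\mathcal X\subset\mathbb R^d$ with global maximizer $x^*$.

**Bayesian Optimization** models $F$ by $f\sim\mathcal{GP}(0,k)$. It computes posteriors as if each observation $y_i$ were $f(x_i)$ plus independent $\mathcal N(0,\sigma^2)$ noise. This model need not be correct. We write $\mathcal D_t$ for the data after $t$ rounds, starting from a nonempty initial design $\mathcal D_0$. The kernel is smooth enough that the values and first derivatives of $f$ are jointly Gaussian (Rasmussen and Williams, 2006).

**Adaptive Candidate Thompson Sampling** performs round $t+1$ as follows.

1. Take as incumbent $z$ an input with the largest observation so far.
2. Draw $g$ from the posterior of $\nabla f(z)$ given $\mathcal D_t$.
3. Draw $M$ candidates from the search space
$$\mathcal T_g=\{z+a\odot g : a\in[0,\infty)^d\}\cap\mathcal X,$$
where $\odot$ is the coordinatewise product.
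4. Draw the values of $f$ at the candidates given $g$ and $\mathcal D_t$, and query a candidate $x_{t+1}$ with the largest value.

**The Original Proof** (Fan and Pleiss, 2026, Appendix D) bounds the posterior mean using a reproducing kernel Hilbert space (RKHS) norm and eigenvalues of Gram matrices. Gaussian concentration for Lipschitz functions then controls the sampled values away from an unobserved target. A second conditioning step and a compactness argument handle the gradient together with the target's value, and a Borel–Cantelli argument finishes the proof. We keep two of its ingredients: the plan of bounding a one-round success probability uniformly in time, and the observation that a whole orthant of gradients puts the target in the search space.

**Other Related Arguments.** Comparing a posterior with the normalized likelihood, through bounds on the prior density, goes back at least to the principle of stable estimation of Edwards et al. (1963). The closest use we know of is by Russo (2020, proof of Proposition 4), who applies it to finitely many correlated arms with a prior on a compact set. Our Lemma 1 adapts this device to a Gaussian prior and an unobserved gradient. Passing from a one-round bound to consistency is standard in random search (Solis and Wets, 1981). Convergence rates for GP Thompson sampling (Chowdhury and Gopalan, 2017; Wang et al., 2026) concern a different setting, in which the objective lies in the RKHS and the decision set does not depend on the current sample.

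## 3 CONSISTENCY FROM THE GRADIENT ALONE

**Intuition.** Let $v$ be the vector of values of $f$ at the distinct observed inputs. After normalization, the likelihood is a probability density $q(v)$, and
$$p(g\mid\mathcal D_t)=\frac{\text{$q$-average of the prior density of }(v,g)}{\text{$q$-average of the prior density of }v}.$$
New data can move $q$ and make it narrower. Since the observations are bounded, however, $q$ always keeps a fixed share of its mass in a fixed box. For bounded $g$, the numerator therefore stays away from zero, while the denominator never exceeds the peak of the prior. Every orthant thus keeps a fixed share of the gradient's posterior.

**Theorem 1 (Informal).** *Under the assumptions of Fan and Pleiss, ACTS almost surely queries a point within $\epsilon$ of the global maximizer, and the waiting time has a geometric tail.*

Appendix A gives the formal statement and its proof.

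**Compatibility with Distinct Candidates.** The assumptions allow candidates to repeat, and the shortest proof uses this. The method does not depend on it. Appendix B applies the same estimate to a box with more coordinates, which covers schemes such as sampling without replacement.

**The Kernel Assumption.** The theorem assumes a "non-degenerate" kernel. We use the term as the original proof does: the grid values and the gradient at the incumbent have a joint density. Appendix C verifies this for the squared exponential and differentiable Matérn kernels. It also shows that the theorem would be false if the term referred to function values alone.

## 4 DISCUSSION

Global consistency of ACTS follows from the fact that bounded observations on a finite grid never drive the probability of any gradient sign pattern to zero. The proof works for any rule that picks the incumbent among the observed inputs, and any rule that picks the query among the candidates. The noise may be dependent or adversarial.

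**Limitations and Extensions.** Like the original, our proof fixes the grid and the kernel hyperparameters. Its constants are far too small to explain the practical performance of ACTS. The strengthened conclusion also shows a cost of the idealized candidate model. Every grid point keeps a fixed query probability, so expected cumulative regret grows linearly whenever $F$ is nonconstant on the grid. A sublinear regret bound would therefore need different assumptions on the candidates, for example a number $M$ that grows with time.

## References

S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. *ICML*, 2017.

W. Edwards, H. Lindman, and L. J. Savage. Bayesian statistical inference for psychological research. *Psychological Review*, 70(3), 1963.

D. Fan and G. Pleiss. Adaptive candidate point Thompson sampling for high-dimensional Bayesian optimization. *AISTATS*, 2026. arXiv:2604.08891.

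C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

D. Russo. Simple Bayesian algorithms for best-arm identification. *Operations Research*, 68(6), 2020. Numbering as in arXiv:1602.08448.

F. J. Solis and R. J.-B. Wets. Minimization by random search techniques. *Mathematics of Operations Research*, 6(1), 1981.

W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25, 1933.

H. Wang, Y. Zheng, S. Wang, and S. H. Ng. Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925, 2026.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

## A PROOF OF GLOBAL CONSISTENCY

Let $\mathcal F_t$ denote the history before the gradient of round $t+1$ is drawn.

**Theorem 1.** *Fix $\epsilon>0$ and suppose that:*

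- *A1. The kernel $k$ is stationary and non-degenerate, with $k(x,x)=1$.*
- *A2. The kernel and its first derivatives are bounded.*
- *A3. $|F|\le B$ on $\mathcal X$.*
- *A4. Each observation satisfies $|y_i-F(x_i)|\le b$.*
- *A5. $\mathcal X$ is a compact subset of $\mathbb R^d$.*
- *A6. The candidates are $M$ independent draws from a distribution whose support is all of $\mathcal T_g\cap\mathcal X_\epsilon$, where the grid $\mathcal X_\epsilon$ is a Euclidean $\epsilon$-cover of $\mathcal X$.*

*Then there is $c>0$ such that*
$$\Pr(x_{t+1}=u\mid\mathcal F_t)\ge c\qquad\text{for all }u\in\mathcal X_\epsilon\text{ and }t\ge0. \tag{1}$$
*Consequently, the probability that none of $x_1,\dots,x_T$ lies within $\epsilon$ of $x^*$ is at most $(1-c)^T$. In particular, ACTS almost surely queries such a point in finite time.*

We read these assumptions as the proof of Fan and Pleiss does.

- The kernel and $\sigma$ are fixed. The grid is finite and contains all observed inputs.
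- The candidate distribution is determined by the search space $\mathcal T_g$ (their Eq. 9).
- *Non-degenerate* means that $\big((f(x))_{x\in\mathcal X_\epsilon},\nabla f(z)\big)$ has a nonsingular prior covariance for each $z\in\mathcal X_\epsilon$. Their Lemma 4 uses an equivalent form: the Gram matrix of all grid points but one is invertible, and the remaining value and the gradient have a conditional density.

We first bound the density of the sampled gradient, and then deduce the theorem.

**Lemma 1.** *There is $c_0>0$ such that, for every possible data set $\mathcal D_t$ and incumbent $z$, the posterior density of $\nabla f(z)$ is at least $c_0$ on $[-1,1]^d$.*

*Proof.* Let $\mathcal O\subseteq\mathcal X_\epsilon$ be the set of observed inputs. For $x\in\mathcal O$, let $n_x\ge1$ be the number of observations at $x$ and $\bar y_x$ their average. Completing the square shows that the likelihood of $v=(f(x))_{x\in\mathcal O}$ is proportional to the probability density
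$$q(v)=\prod_{x\in\mathcal O}\mathcal N\big(v_x;\ \bar y_x,\ \sigma^2/n_x\big).$$
Put $R=B+b+\sigma$. Since $|\bar y_x|\le B+b$, the interval $[-R,R]$ extends at least one standard deviation to either side of the mean of each factor. Each factor therefore gives it mass at least $1/2$.

Let $p(v,g)$ be the prior density of $(v,\nabla f(z))$, and let $p_{\mathcal O}(v)$ be that of $v$. By A1 these Gaussian densities exist, so they are positive, continuous and bounded. For $g\in[-1,1]^d$, Bayes' rule gives
$$p(g\mid\mathcal D_t)=\frac{\int p(v,g)\,q(v)\,dv}{\int p_{\mathcal O}(v)\,q(v)\,dv}\ \ge\ \frac{2^{-|\mathcal O|}\,\min_{[-R,R]^{\mathcal O}\times[-1,1]^d}\,p}{\max p_{\mathcal O}}\ >\ 0. \tag{2}$$
This bound depends on the data only through the pair $(\mathcal O,z)$. There are finitely many such pairs, so we may take $c_0$ to be the smallest bound. ∎

(For a noiseless model, $\sigma=0$, read $q(v)\,dv$ as the point mass at the observed values. Then (2) holds unchanged.)

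*Proof of Theorem 1.* A search space is determined by $z$ and the signs of the coordinates of $g$, so there are finitely many. By A6, there is thus $\rho>0$ such that the candidate distribution always gives mass at least $\rho$ to each point of $\mathcal T_g\cap\mathcal X_\epsilon$.

Fix $u\in\mathcal X_\epsilon$, condition on $\mathcal F_t$, and consider the unit cube
$$C=\{g\in[-1,1]^d:\ g_j>0\text{ if }u_j\ge z_j,\quad g_j<0\text{ if }u_j<z_j\}.$$
By Lemma 1, the sampled gradient lies in $C$ with probability at least $c_0$. When it does, $u\in\mathcal T_g$, as we see by taking $a_j=(u_j-z_j)/g_j\ge0$. Then, with probability at least $\rho^M$, all $M$ candidates equal $u$, in which case $u$ is queried. This proves (1) with $c=c_0\rho^M$.

Finally, choose $u\in\mathcal X_\epsilon$ with $\|u-x^*\|_2\le\epsilon$. Applying (1) in successive rounds gives $\Pr(u\notin\{x_1,\dots,x_T\})\le(1-c)^T$, which tends to zero. ∎

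## B CANDIDATES WITHOUT REPEATS

The same estimate gives consistency without the event that all candidates coincide, and without the factor $\rho^M$.

**Proposition 1.** *Assume A1–A5. In place of A6, suppose that the candidate set lies in $\mathcal T_g\cap\mathcal X_\epsilon$ and, given $\mathcal F_t$ and $g$, contains each point of that set with probability at least a fixed $\rho>0$. Then there is $c_1>0$ such that, in every round, each unobserved grid point is queried with conditional probability at least $c_1\rho$. Hence every grid point is almost surely observed in finite time.*

*Proof.* Fix an unobserved grid point $u$, and keep $\mathcal O,q,p_{\mathcal O},R$ and $C$ from Appendix A. We may assume $B>0$, so that $R>0$. Now let $v$ list the values of $f$ on the whole grid, and let $p(v,g)$ be the corresponding prior density.

The law of the query is unchanged if step 4 draws all of $v$. The pair $(v,g)$ then has density $p(v,g)\,q(v_{\mathcal O})/\int p_{\mathcal O}\,q$, and the candidates are independent of $v$ given $g$. Consider the box
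$$Q=\{(v,g):\ g\in C,\quad R<v_u\le R+1,\quad |v_x|\le R\text{ for }x\ne u\}.$$
As in (2),
$$\Pr(Q\mid\mathcal F_t)\ \ge\ \frac{2^{-|\mathcal O|}\,(2R)^{|\mathcal X_\epsilon|-|\mathcal O|-1}\,\inf_Q p}{\max p_{\mathcal O}}\ >\ 0.$$
Let $c_1$ be the minimum of this bound over the finitely many triples $(\mathcal O,z,u)$. On $Q$, the point $u$ lies in $\mathcal T_g$ and has the strictly largest value, so it is queried whenever it is a candidate. This gives the bound $c_1\rho$, and $u$ remains unobserved after $T$ rounds with probability at most $(1-c_1\rho)^T$. ∎

## C NON-DEGENERATE KERNELS

We first check that the usual kernels are non-degenerate in the required sense. The argument is classical (cf. Wendland, 2005, Ch. 16).

**Proposition 2.** *Let $k(x,x')=\int e^{i\omega\cdot(x-x')}\lambda(\omega)\,d\omega$, where $\lambda$ is a symmetric probability density with finite second moment. Then $k$ is non-degenerate on every finite grid. This includes the squared exponential kernel and the Matérn kernels with smoothness $\nu>1$.*

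*Proof.* The variance of $\sum_x a_xf(x)+w\cdot\nabla f(z)$ is $\int|h|^2\lambda$, where
$$h(\omega)=\sum_x a_xe^{i\omega\cdot(x-z)}+i\,w\cdot\omega.$$
If the variance is zero, the real-analytic function $|h|^2$ vanishes on a set of positive measure, and hence everywhere. The sum over $x$ is bounded, so $w=0$. Distinct exponentials are linearly independent, so every $a_x=0$. ∎

We next show that the gradient cannot be left out of the definition.

**Proposition 3.** *If non-degeneracy is weakened to invertibility of the Gram matrix on every finite set of distinct points, then ACTS can, with positive probability, never query within $\epsilon$ of $x^*$.*

*Proof.* **The kernel.** Let $W\sim\mathcal N(0,1)$. For $x,x'\in\mathbb R^2$ with $x-x'=(\alpha,\beta)$, put $k(x,x')=\mathbb E\,e^{i(\alpha\sin W+\beta W)}$. This kernel is real, stationary and smooth, has bounded derivatives, and satisfies $k(x,x)=1$.

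The variance of $\sum_xa_xf(x)+w\cdot\nabla f(0)$ is $\mathbb E|h(W)|^2$, where
$$h(s)=\sum_{x=(\alpha,\beta)}a_xe^{i(\alpha\sin s+\beta s)}+iw_1\sin s+iw_2s.$$
Since $h$ is entire, this variance is zero exactly when
$$h(-ir)=\sum_{x=(\alpha,\beta)}a_xe^{\alpha\sinh r+\beta r}+w_1\sinh r+w_2r=0\qquad\text{for all real }r.$$
The functions $e^{\alpha\sinh r+\beta r}$ and $r$ have pairwise different orders of growth as $r\to\infty$, so they are linearly independent. Thus every Gram matrix is invertible, even after adjoining $\partial_2f(0)$. On the other hand, with $e_1,e_2$ the standard basis, the identity $\sinh r=(e^r-e^{-r})/2$ gives
$$\partial_1f(0)=\tfrac12\big(f(e_2)-f(-e_2)\big)\quad\text{almost surely.} \tag{3}$$

**The problem.** Take $\epsilon=1/2$ and $\mathcal X=\mathcal X_\epsilon=\{0,e_2,-e_2,e_1\}$, with objective values $2,-1,1,3$ respectively. Use exact observations, a model noise level $0<\sigma\le1$, and one uniformly drawn candidate per round. Start with one observation at each point of $\mathcal O=\{0,e_2,-e_2\}$.

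Let $\tau$ be the first round that queries $x^*=e_1$. For $t<\tau$, the observed set is $\mathcal O$ and the incumbent is $0$. Write $n_\pm(t)$ for the number of observations at $\pm e_2$ in $\mathcal D_t$.

**The failure probability.** Apply (2) with $R=3$ and with $g_2$ in place of $g$. Each sign of $g_2$ then has probability bounded below, uniformly in $t<\tau$ and $\sigma\le1$. Since $\pm e_2\in\mathcal T_g$ whenever $\pm g_2>0$, each of these two points is queried with conditional probability at least some $\gamma>0$ independent of $\sigma$. For each $n\ge1$, the expected number of times $t<\tau$ with $n_+(t)=n$ is therefore at most $1/\gamma$. The same holds for $n_-$.

The posterior density of $(f(x))_{x\in\mathcal O}$ satisfies
$$\frac{p_{\mathcal O}\,q}{\int p_{\mathcal O}\,q}\le Kq,\qquad K=\frac{8\max p_{\mathcal O}}{\min_{[-3,3]^3}p_{\mathcal O}},$$
where $K$ is also independent of $\sigma$. Querying $e_1$ requires $g_1>0$, which by (3) requires $f(e_2)\ge0$ or $f(-e_2)\le0$. With $\theta=e^{-1/(2\sigma^2)}$, the Gaussian tail bound under $q$ gives
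$$\Pr(\tau=t+1\mid\mathcal F_t)\le K\big(\theta^{\,n_+(t)}+\theta^{\,n_-(t)}\big)\qquad\text{on }\{\tau>t\}.$$
Taking expectations and summing over $t$, we obtain
$$\Pr(\tau<\infty)\le\frac{2K}{\gamma}\sum_{n\ge1}\theta^n,$$
which is less than $1$ for sufficiently small $\sigma$. ∎
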